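# The Price of Auxiliary Variable Adjustment in Micro-Randomized Trials with Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi, Wu and Dempsey showed that auxiliary variables improve weighted and centered least squares (WCLS) estimation of causal excursion effects. Their guarantee is asymptotic, and it requires a correct effect model, exogenous residuals and a known centering function. We give an adjustment that requires none of these and has a finite-sample guarantee for every number $N$ of participants, horizon $T$, lag, and number $d$ of auxiliary features. Suppose that a treatment can change the effects of later treatments for at most $L$ decision points; $L=T$ is no restriction. The adjusted estimating function is exactly unbiased. Its variance exceeds that of the best linear adjustment by $O[dv\log\{2+NT/(dL)\}]$, where $v$ bounds the conditional second moment of the scores summed over a window of order $L$. The best linear adjustment is at least as efficient as WCLS and its auxiliary-variable version. We prove a lower bound over all estimators, which matches whenever $N/d$ is at most polynomial in $T/L$. In every regime, the cost of adjustment is negligible exactly when $dL=o(NT)$. A second stage adapts to an unknown $L$.

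*Keywords:* Causal Excursion Effect; Covariate Adjustment; Micro-randomized Trials; Minimax Lower Bound; Online Regression.

## 1 Introduction

A micro-randomized trial (MRT) randomizes each participant many times and records a rich history along the way. Such trials often have a few dozen participants and hundreds of decision points. The standard estimand is the causal excursion effect, and the standard estimator is WCLS (Boruvka et al., 2018).

Shi, Wu and Dempsey (2023), hereafter SWD, brought the regression adjustment of Lin (2013) to this setting through their estimator A2-WCLS. Their Theorem 4.3 gives an efficiency gain over WCLS under three conditions:

- the effect given the whole history follows a specified linear model;
- treatment and outcome residuals are conditionally independent of future observations;
- the centering function is known.

It also states an efficiency result for lagged outcomes under correct working models. Both parts let $N\to\infty$ with $T$ and the dimension fixed.

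The second condition excludes *feedback*, in which a prompt changes the effect of later prompts. Habituation is one example. Under feedback, adjusting for the true outcome regression can inflate the variance by an arbitrarily large factor (Example 3.2). Classical projection theory repairs this by fitting the adjustment across participants, but it then has only $N$ observations for $d$ coefficients. We ask when the efficiency gain can be secured in a long trial with feedback, and at what cost.

**Main Contributions.** We propose sequentially adjusted WCLS (SA-WCLS) and prove three results.

1. Theorem 4.2 is a finite-sample counterpart of both parts of the SWD theorem. Its only substantive assumption is a conditional second moment bound. It needs no stationarity or mixing, allows $N=1$, and covers pre- and post-treatment variables.
2. Theorem 4.4 shows that the cost in Theorem 4.2 is unavoidable for any estimator, biased or not. The two bounds agree up to a constant when $N/d$ is at most polynomial in $T/L$. They give the threshold $dL=o(NT)$ without that restriction.
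3. Theorem 4.5 removes the need to choose $L$, at a relative cost of order $\log T\log N/N$.

Section 2 gives background, and Section 3 defines the method. Section 4 states the results, Section 5 summarizes the method's properties, and Section 6 discusses limitations. Proofs are in the appendices.

## 2 Preliminaries

We observe $N$ independent copies of $O=(X_1,A_1,\dots,X_T,A_T,X_{T+1})$, indexed by $j$ when needed. The history is $H_t=(\bar X_t,\bar A_{t-1})$, and the outcome $Y_t$ is a function of $H_t$. Treatment is binary, with known probability $p_t=\mathbb P(A_t=1\mid H_t)\in(0,1)$. Put

$$\varepsilon_t=\frac{A_t-p_t}{\sqrt{p_t(1-p_t)}},\qquad\text{so that}\qquad \mathbb E[\varepsilon_t\mid H_t]=0,\quad \mathbb E[\varepsilon_t^2\mid H_t]=1 .$$

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_2$ for the $L^2$ norm. All scores and features are square integrable.

### 2.1 Causal Excursion Effects and Existing Inferential Methods

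Fix a lag $\Delta\ge1$, moderators $S_t$, a basis $f_t=f_t(S_t)\in\mathbb R^q$, and numerator probabilities $\tilde p_t=\tilde p_t(1\mid S_t)$. Let $W_t=\tilde p_t(A_t\mid S_t)/p_t(A_t\mid H_t)$. Let $W_{t,\Delta-1}$ be the likelihood ratio of a reference policy to the trial policy at times $t+1,\dots,t+\Delta-1$. For $t\le T-\Delta+1$, define

$$\psi_t(\beta)=W_t(A_t-\tilde p_t)W_{t,\Delta-1}Y_{t+\Delta}f_t-D_t\beta,\qquad D_t=\tilde p_t(1-\tilde p_t)f_tf_t^\top .$$

Write $U(\beta)=\sum_t\psi_t(\beta)$, and assume that $Q=\mathbb E\sum_tD_t$ is nonsingular. The target $\beta^\star$ solves $\mathbb EU(\beta^\star)=0$. Under consistency and sequential ignorability, $f_t(s)^\top\beta^\star$ is the excursion effect when that effect is linear in $f_t$, and its weighted projection otherwise. WCLS and A2-WCLS estimate the same $\beta^\star$.

Shi and Dempsey (2025) replace linear controls by machine learning. Their DR-WCLS estimator has a limit theory as $N$ or $T$ grows, given consistent nuisance estimates. Cheng, Bell and Qian (2026) add optimal weights and attain an efficiency bound for fixed $T$, under working assumptions that exclude feedback.

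### 2.2 Literature Review: Covariate Adjustment and Online Regression

Projecting an estimating function off the randomization scores cannot increase its variance (Robins et al., 1994; Murphy et al., 2001). Rubin and van der Laan (2008) choose working coefficients to minimize that variance. Our benchmark, and the fixed-$T$ limit in Proposition 4.6(2), belong to this classical theory. Regressing future rewards on randomization scores also underlies the natural policy gradient (Kakade, 2001).

Without carryover, the variance of a sequentially augmented estimator reduces to the regret of an online regression (Lee and Ma, 2024; Chen, Ge, Qian and Harshaw, 2025). The forecaster of Vovk (2001) and Azoury and Warmuth (2001) has logarithmic regret for that problem. With feedback, the regression labels arrive $L$ steps late. General methods for delay then multiply the logarithmic regret by $L$ (Weinberger and Ordentlich, 2002; Qiu et al., 2025). We borrow the ridge potential and the interleaving device from this literature. The new step is a shrinkage rule that removes the extra factor $L$.

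Our lower bound uses the van Trees method (Gill and Levit, 1995). It also uses the known fact that adaptive designs can inflate self-normalized martingales (Lattimore, 2023; Chen, Qian, Rakhlin and Zhivotovskiy, 2026).

## 3 Estimand and Inferential Method

Table 1 compares the guarantees.

**Table 1.** Efficiency guarantees for time-smoothed excursion effects.

| Estimator | Main conditions | Regime | Guarantee |
|---|---|---|---|
| A2-WCLS | Correct effect model, exogeneity, known centering | $N\to\infty$; $T,d$ fixed | No worse than WCLS |
| Cheng et al. | No feedback, uncorrelated scores, consistent nuisance fits | $N\to\infty$; $T$ fixed | Efficient |
| SA-WCLS | Conditional second moment bound | All $N,T,d$ | Best linear adjustment, plus an explicit cost |

### 3.1 Linear Adjustments

Let $z_t=z_t(H_t)\in\mathbb R^d$ be auxiliary features. They may respond to earlier treatments in any way. Define

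$$M=\sum_{t=1}^Tz_t\varepsilon_t,\qquad G=\mathbb EMM^\top=\sum_t\mathbb Ez_tz_t^\top,\qquad \kappa=\frac{\operatorname{tr}G}{dT}.$$

Since $\mathbb EM=0$, the function $U(\beta)-\gamma^\top M$ identifies $\beta^\star$ for every $\gamma\in\mathbb R^{d\times q}$. At $\beta^\star$, least squares projection minimizes its covariance in the positive semidefinite order. Call the minimum $\Sigma^\star$.

**Lemma 3.1.** *Let the reference policy be the trial policy. Consider WCLS, and A2-WCLS with estimated linear centering and linear post-treatment working models. Assume that their fitted coefficients converge in probability. For the features listed in Appendix A, each has asymptotic variance at least $Q^{-1}\Sigma^\star Q^{-1}$.*

With a known centering function, A2-WCLS subtracts one further term of mean zero. Our results apply to arbitrary scores, so this term can be moved into $\psi_t$. The comparison then covers that version too.

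**Example 3.2 (Outcome regression can harm).** Let $\Delta=1$, $p_t=\tilde p_t=1/2$ and $f_t=1$. Let $\varepsilon_0$, the covariates $Z_t$ ($t\ge0$) and the errors $\xi_t$ be independent fair signs. Set

$$2Y_{t+1}=Z_t+\varepsilon_t(\beta^\star-Z_{t-1}\varepsilon_{t-1})+\varsigma\xi_t .$$

The unadjusted total $\sum_t2\varepsilon_tY_{t+1}$ telescopes and has variance $2+T\varsigma^2$. Subtracting the true regression $\mathbb E[Y_{t+1}\mid H_t]=Z_t/2$ from each outcome raises the variance to $T+T\varsigma^2$. This is the limiting behavior of WCLS with control $Z_t$ and of A2-WCLS with estimated centering. It is also that of DR-WCLS and the estimator of Cheng et al. with true nuisance functions. The variance ratio is unbounded, although the feedback lasts one step.

### 3.2 Sequentially Adjusted WCLS

We describe the method for scalar scores $\varphi_1,\dots,\varphi_T$, where $\varphi_t$ is a function of $H_{t+1}$, and write $U=\sum_t\varphi_t$. For a contrast $c$ and a value $\beta$, take $\varphi_t=c^\top\psi_{t-\Delta+1}(\beta)$ for $t\ge\Delta$ and $\varphi_t=0$ otherwise.

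Choose a window $L\in\{1,\dots,T\}$. Cut $\{1,\dots,T\}$ into consecutive blocks of length $L$, the last possibly shorter. For $u$ in block $k$, define the forward sum

$$R_u=\sum_{t=u}^{\min\{T,(k+1)L\}}\varphi_t .$$

When $\Delta>1$, this sum includes earlier decision points whose outcomes are still pending. That is how post-treatment variables enter.

Odd and even blocks form two *streams*, each ordered first by participant and then by time. Each stream keeps its own matrix $V$ and vector $b$, starting from $V=dL\,I$ and $b=0$. Put $\eta=1/112$. A block is processed as follows.

1. For successive $u$ in the block, let $w_u$ be the largest number in $[0,1]$ such that
$$\Lambda_u:=\operatorname{tr}(V^{-1}J_u)\le\eta,\qquad J_u=\sum_{s\le u,\ s\text{ in the block}}w_sz_sz_s^\top .$$
2. Set
$$a_u=w_uz_u^\top\big\{(1-4\Lambda_u)I-4V^{-1}J_u\big\}V^{-1}b. \tag{1}$$
3. After the block, add $\sum_uw_uz_uz_u^\top$ to $V$, and add $\sum_uw_uz_u\varepsilon_uR_u$ to $b$.

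The adjusted total is

$$\widehat U=\sum_{j=1}^N\widehat U_j,\qquad \widehat U_j=U_j-\sum_{u=1}^Ta_{u,j}\varepsilon_{u,j}.$$

The weights depend only on the features, so $\widehat U$ is linear in the scores. Applying the method to each coordinate of $\psi_t(\beta)$ gives an affine function $\widehat U(\beta)$, and this single function serves every contrast. The SA-WCLS estimator $\hat\beta$ solves $\widehat U(\hat\beta)=0$.

When $D_t$ is nonrandom, as for marginal effects and time trends, one can instead fix a reference value $\beta^\circ$ and use

$$\tilde\beta=\beta^\circ+(NQ)^{-1}\widehat U(\beta^\circ). \tag{2}$$

## 4 Theoretical Results

### 4.1 Efficiency Comparison of the Proposed Estimator

**Assumption 4.1.** For every $u$, $\mathbb E[R_u^2\mid H_u,A_u]\le v$ almost surely.

The method does not use $v$. If $|\varphi_t|\le B$, the assumption holds with $v=4B^2L^2$ under any dependence.

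Define $\mathcal V(\gamma)=\operatorname{Var}(U-\gamma^\top M)$ and $\mathcal V^\star=\min_\gamma\mathcal V(\gamma)$. Also define

$$m_u=\mathbb E[\varepsilon_uR_u\mid H_u],\qquad \bar m_u=\mathbb E[\varepsilon_uU\mid H_u],\qquad \Gamma_L=\sum_{u=1}^T\mathbb E(\bar m_u-m_u)^2 .$$

The quantity $\Gamma_L$ measures the feedback that the window misses. We say that *feedback has range at most $L$* if $\mathbb E[\varepsilon_u\varphi_t\mid H_u]=0$ whenever $t>u+L$. In that case $\Gamma_L=0$. This condition concerns only the means of the scores, so treatment may affect covariates and outcome levels forever. It always holds for $L=T$.

For $\Delta=1$, the assumptions of SWD give $\Gamma_1=0$. Their effect model makes $\mathbb E[\varphi_t\mid H_t]$ a function of the moderators and auxiliary variables at time $t$. Exogeneity makes that function conditionally uncorrelated with each earlier $\varepsilon_u$.

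**Theorem 4.2.** *Let $N,T,d\ge1$ and $1\le L\le T$, and suppose that Assumption 4.1 holds. Put*

$$\Pi(\gamma)=2dL|\gamma|^2+1300\,d\,v\log\Big(1+\frac{\kappa NT}{dL}\Big).$$

1. *We have $\mathbb E\widehat U=N\mathbb EU$, and for every $\gamma\in\mathbb R^d$,*
$$\operatorname{sd}(\widehat U)\le\{N\mathcal V(\gamma)+\Pi(\gamma)\}^{1/2}+2(N\Gamma_L)^{1/2}.$$
*In particular, $\operatorname{Var}(\widehat U)\le N\mathcal V(\gamma)+\Pi(\gamma)$ when feedback has range at most $L$.*
2. *If $\bar m_u=z_u^\top\gamma$ for all $u$, then*
$$\Big\|\widehat U-\sum_j\Big(U_j-\sum_u\bar m_{u,j}\varepsilon_{u,j}\Big)\Big\|_2\le\Pi(\gamma)^{1/2}+2(N\Gamma_L)^{1/2}.$$

To compare with SWD, use the contrast $c=Q^{-1}f_t(s)$, let $\gamma^\star$ minimize $\mathcal V$, and suppose $\Gamma_L=0$. The estimator (2) is then exactly unbiased, and

$$\operatorname{Var}\{f_t(s)^\top\tilde\beta\}\le\frac{f_t(s)^\top Q^{-1}\Sigma^\star Q^{-1}f_t(s)}{N}+\frac{\Pi(\gamma^\star)}{N^2}.$$

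By Lemma 3.1, the first term is at most the first-order variance of WCLS and of A2-WCLS.

Part 2 is the efficiency statement. Consider the model that fixes only the randomization probabilities. The orthogonal complement of its tangent space consists of the sums $\sum_uh_u(H_u)\varepsilon_u$ (Robins et al., 1994; Murphy et al., 2001). Hence $U-\mathbb EU-\sum_u\bar m_u\varepsilon_u$ is the efficient influence function for $\mathbb EU$. Part 2 bounds the distance to the efficient expansion at every sample size.

**Corollary 4.3.** *Consider a sequence of trials with $\kappa=O(1)$, $v=O(L)$ and $\Gamma_L=o(T)$. Suppose $G\succeq c_0TI$ and $\mathcal V^\star\ge c_0T$ for a fixed $c_0>0$. If $dL=o(NT)$, then $\operatorname{Var}(\widehat U)\le\{1+o(1)\}N\mathcal V^\star$.*

As an illustration, suppose that $|\varphi_t|\le B$ and $|\mathbb E[\varphi_t\mid H_u,A_u]|\le Br_{t-u}$ for $t\ge u$, with $(r_k)$ a fixed summable sequence. Expanding $R_u^2$ shows that $v=2LB^2(1+2\sum_kr_k)$ is valid. Also $\Gamma_L\le TB^2(\sum_{k>L}r_k)^2$. A slowly growing window, capped at $T$, then secures the full gain whenever $d=o(NT)$, even with one participant.

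### 4.2 Optimality

Take $\Delta=1$, $p_t=1/2$ and $\varphi_t=2\varepsilon_tY_{t+1}$, so that $\mathbb EU/T$ is the fully marginal effect. Let $\mathcal P$ be the set of laws, with features recorded in $X_t$, for which $\kappa\le1$, Assumption 4.1 holds, and feedback has range at most $L$. Define the minimax price of adjustment by

$$\mathcal R=\inf_{\check\beta}\sup_{\mathcal P}\Big\{(NT)^2\,\mathbb E(\check\beta-\mathbb EU/T)^2-N\min_{|\gamma|^2\le2v/L}\mathcal V(\gamma)\Big\},$$

where the infimum is over all estimators. For standardized features, meaning $G=TI$, the ball contains the unconstrained minimizer (Appendix B.6).

**Theorem 4.4.** *There are absolute constants $c_1,C_1>0$ such that, for $2\le d\le NT/L$,*

$$c_1dv\log\Big(2+\frac{NT}{L\max(N,d)}\Big)-14v\ \le\ \mathcal R\ \le\ C_1dv\log\Big(2+\frac{NT}{dL}\Big).$$

*Along any sequence with $d\ge2$ and $NT/L\to\infty$, we have $\mathcal R=o(NTv/L)$ if and only if $dL=o(NT)$.*

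Here $NTv/L$ is the first-order variance of $NT/L$ uncorrelated windows. Apart from the term $14v$, the bounds have the same order when $N\le d(2T/L)^k$ for a fixed $k$. Taking $L=T$ shows that unrestricted feedback requires $d=o(N)$, however long the trial is.

### 4.3 Choosing the Window

Let $\mathcal L$ consist of $T$ and the powers of two below $T$, so that $K=|\mathcal L|\le2+\log_2T$. For a fixed scalar score, run the method with each $L\in\mathcal L$ to obtain adjustments $a^L_{u,j}$ and totals $\widehat U^L$. Then run it once more with window $T$ and the $K$ features $(a^L_{u,j})_{L\in\mathcal L}$. Call the result $\widehat U^{\rm ad}$.

**Theorem 4.5.** *Suppose that Assumption 4.1 holds with $v=\sigma^2L$ for each $L\in\mathcal L$. Then $\mathbb E\widehat U^{\rm ad}=N\mathbb EU$ and, for an absolute constant $C$,*

$$\operatorname{Var}(\widehat U^{\rm ad})\le\min\Big\{N\operatorname{Var}(U),\ \min_{L\in\mathcal L}\operatorname{Var}(\widehat U^L)\Big\}+CKT\big[1+\sigma^2\log\{2+(1+\kappa)\sigma^2N\}\big].$$

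There is no condition on $d$ or on the range of feedback. For bounded $\sigma$ and $\kappa$, the last term is $o(NT)$ when $K\log(2N)=o(N)$. The procedure then does no harm to first order and performs as well as the best window.

If $D_t$ is bounded and the moment condition holds at $\beta^\star$, it holds with a larger constant at any $\beta^\circ$ within $O(T^{-1/2})$ of $\beta^\star$. A pilot estimate may serve as $\beta^\circ$ in (2), and the theorem then applies conditionally on the pilot.

### 4.4 Random Moderators and Inference

**Proposition 4.6.** *Suppose that the $f_t$ are uniformly bounded.*

1. *Along a sequence of trials, suppose that $\kappa=O(1)$, $Q\succeq c_0TI$ and $L=o(NT)$. Suppose also that each entry of $\sum_tD_t$ has variance $o(NT^2)$, which is automatic if $N\to\infty$. Then*
$$\hat\beta-\beta^\star=\{I+o_p(1)\}(NQ)^{-1}\widehat U(\beta^\star).$$
2. *Fix the law, $T$ and $d$, and take $L=T$. Suppose that the $z_t$ are bounded, $G$ is nonsingular, and the $p_t$ are bounded away from $0$ and $1$. Then, as $N\to\infty$,*
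$$\sqrt N(\hat\beta-\beta^\star)\to\mathcal N(0,Q^{-1}\Sigma^\star Q^{-1}),\qquad N^{-1}\sum_j\widehat U_j(\hat\beta)\widehat U_j(\hat\beta)^\top\to_p\Sigma^\star .$$
*This part does not need Assumption 4.1.*

## 5 Properties

**Valid statistical inference.** In the asymptotic regime of SWD, Proposition 4.6(2) justifies Wald intervals with a sandwich variance. They are asymptotically no longer than those of WCLS, at every moderator value.

**Robust estimation.** The adjustment has mean zero by randomization alone. No centering function has to be known or estimated.

**Wide applicability.** Theorem 4.2 covers every lag and reference policy. It also applies on top of any prespecified adjustment, such as a regression learned from an earlier trial.

**Computation.** The method needs $O(d^2)$ operations per decision point and one matrix inversion per block. It depends on the order of the participants. Averaging $\widehat U$ over several fixed orders preserves Theorem 4.2, by the triangle inequality.

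## 6 Discussion

For learning an adjustment, an MRT with feedback of range $L$ is worth about $NT/L$ observations. The full efficiency gain can be guaranteed exactly when $d$ is small compared with this number.

Several questions remain open. The logarithms in Theorem 4.4 differ when $N/d$ grows faster than every power of $T/L$. The constants, including $\eta$, are conservative and would need tuning in practice; we report no numerical study. Finally, for growing $T$ with misspecified features we prove variance bounds but no normal limit.

## Appendix A. Proof of Lemma 3.1

Put $\omega_t=\tilde p_t(1-\tilde p_t)/\sqrt{p_t(1-p_t)}$. Checking the two values of $A_t$ gives

$$W_t(A_t-\tilde p_t)=\omega_t\varepsilon_t,\qquad W_t(A_t-\tilde p_t)^2=\tilde p_t(1-\tilde p_t)+(1-p_t-\tilde p_t)\omega_t\varepsilon_t .$$

Let $g_t^\top\alpha$ be the control model and $\tilde Z_t=Z_t-\hat\Theta^\top f_t$ the centered auxiliary variables. Before post-treatment adjustment, the A2-WCLS score for $\beta$ equals

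$$\psi_t(\beta)-\omega_t\varepsilon_t\big\{g_t^\top\alpha+(1-p_t-\tilde p_t)(f_t^\top\beta+\tilde Z_t^\top\beta_1)\big\}f_t-\tilde p_t(1-\tilde p_t)f_t\tilde Z_t^\top\beta_1 .$$

WCLS is the case $\beta_1=0$. The last term sums to zero over the sample, by the equation that defines $\hat\Theta$.

Post-treatment adjustment with a working model $l_u$ subtracts, for $t<u<t+\Delta$, the terms

$$\omega_t\varepsilon_tf_t\sqrt{p_u(1-p_u)}\,\{l_u(1,H_u)-l_u(0,H_u)\}\,\varepsilon_u .$$

Let $k_u$ be the regressors of the difference in braces. Let $z_u$ contain the entries of the following matrices:

- $\omega_uf_ug_u^\top$;
- $\omega_u(1-p_u-\tilde p_u)f_u(f_u^\top,Z_u^\top)$;
- $\omega_t\varepsilon_t\sqrt{p_u(1-p_u)}f_tk_u^\top$, for each $u-t\in\{1,\dots,\Delta-1\}$.

Entries whose decision point lies outside $\{1,\dots,T-\Delta+1\}$ are set to zero.

Each estimator then solves $\sum_j\{U_j(\beta)-\hat\gamma^\top M_j\}=0$, where $\hat\gamma$ is a continuous function of its fitted coefficients. Since $\sum_jM_j=O_p(\sqrt N)$, we may replace $\hat\gamma$ by its limit $\gamma$. The asymptotic variance is therefore

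$$Q^{-1}\operatorname{Var}\{U(\beta^\star)-\gamma^\top M\}Q^{-1}\succeq Q^{-1}\Sigma^\star Q^{-1}.\qquad∎$$

## Appendix B. Proofs of Theorem 4.2 and Corollary 4.3

Let $\mathcal F_{u,j}=\sigma(O_1,\dots,O_{j-1},H_{u,j})$ and $\mathcal F^+_{u,j}=\sigma(\mathcal F_{u,j},A_{u,j})$. The forward sums of block $k-2$ are observed by the start of block $k$. Hence $a_{u,j}$ is $\mathcal F_{u,j}$-measurable.

The proof of Theorem 4.2 needs only that $z_{u,j}$ be $\mathcal F_{u,j}$-measurable. In that generality, read $N\mathcal V(\gamma)$ as $\operatorname{Var}\sum_j(U_j-\gamma^\top M_j)$, and read $\kappa$ as $(dNT)^{-1}\sum_{j,u}\mathbb E|z_{u,j}|^2$. Appendix D uses this extension.

### B.1 A Variance Identity

Let $h_{u,j}$ be square integrable and $\mathcal F_{u,j}$-measurable. The products $h_{u,j}\varepsilon_{u,j}$ are martingale differences. Each is uncorrelated with $U_i$ for $i<j$ by measurability, and for $i>j$ by independence. Thus $\sum_jU_j-\sum h\varepsilon$ has mean $N\mathbb EU$, and

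$$\operatorname{Var}\Big(\sum_jU_j-\sum_{j,u}h\varepsilon\Big)=N\operatorname{Var}(U)+\mathbb E\sum_{j,u}(h^2-2h\bar m). \tag{3}$$

### B.2 Martingale Bounds within a Block

Fix a block, number its times $1,\dots,n$, and let $(V,b)$ be the state of its stream at the start. Define

$$x_u=\sqrt{w_u}\,V^{-1/2}z_u,\qquad \lambda_u=|x_u|^2,\qquad y_u=\varepsilon_uR_u,\qquad g=\sum_u\sqrt{w_u}\,x_uy_u .$$

Then $\Lambda_u=\sum_{s\le u}\lambda_s$, $\Lambda:=\Lambda_n\le\eta$, and $\mathbb E[y_u\mid\mathcal F_u]=m_u$. For a real sequence $\mu$, put

$$\Xi(\mu)=\sqrt\Lambda\sum_u\sqrt{\Lambda_u}\,\mu_u^2 .$$

Indices with $\Lambda_u=0$ contribute nothing and are omitted from ratios. We have $\sum_{u\le s}\lambda_u/\sqrt{\Lambda_u}\le2\sqrt{\Lambda_s}$, so Cauchy–Schwarz gives

$$\Big|\sum_{u\le s}\mu_ux_u\Big|^2\le2\sqrt{\Lambda_s}\sum_{u\le n}\sqrt{\Lambda_u}\,\mu_u^2. \tag{4}$$

The next lemma uses standard arguments for martingales of bounded mean oscillation (Garsia, 1973).

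**Lemma B.1.** *We have $\mathbb E[\sum_{s\ge u}m_s^2\mid\mathcal F_u]\le v$. Moreover,*

$$\mathbb E\sum_u\Lambda_um_u^2\le v\,\mathbb E\Lambda,\qquad \mathbb E\,\Xi(m)\le4v\,\mathbb E\Lambda,\qquad \mathbb E|g|^2\le34v\,\mathbb E\Lambda .$$

*Proof.* For $s\ge u$, the difference $R_u-R_s$ is $\mathcal F_s$-measurable, so $m_s=\mathbb E[\varepsilon_sR_u\mid\mathcal F_s]$. With $X=\sum_{s\ge u}m_s\varepsilon_s$, it follows that

$$\mathbb E[X^2\mid\mathcal F_u]=\mathbb E\Big[\sum_{s\ge u}m_s^2\,\Big|\,\mathcal F_u\Big]=\mathbb E[XR_u\mid\mathcal F_u].$$

Cauchy–Schwarz and Assumption 4.1 give the first claim.

Next we record a general fact. Suppose $\xi_s\ge0$ and $\mathbb E[\sum_{s\ge u}\xi_s\mid\mathcal G_u]\le v$ for a filtration $(\mathcal G_u)$. Let $C_u$ be adapted and nondecreasing, with $C_0=0$. Then

$$\mathbb E\sum_uC_u\xi_u=\mathbb E\sum_u(C_u-C_{u-1})\sum_{s\ge u}\xi_s\le v\,\mathbb EC_n. \tag{5}$$

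Taking $C_u=\Lambda_u$ and $\xi_u=m_u^2$ proves the second claim.

For the third claim, let $\ell_u=\mathbb E[\sqrt\Lambda\mid\mathcal F_u]\ge\sqrt{\Lambda_u}$. By (5) and Doob's inequality,

$$\mathbb E\,\Xi(m)=\mathbb E\sum_u\ell_u\sqrt{\Lambda_u}\,m_u^2\le\mathbb E\sum_u\Big(\max_{s\le u}\ell_s^2\Big)m_u^2\le4v\,\mathbb E\Lambda .$$

For the last claim, let $B_u=\mathbb E[R_u\mid\mathcal F_u^+]$, $P_u=\mathbb E[R_1\mid\mathcal F_u^+]$ and $P_{n+1}=R_1$. Let $e_u=\sum_{s\le u}\sqrt{w_s}x_s\varepsilon_s$. Since $R_u-B_u=P_{n+1}-P_u$,

$$g=\sum_ue_u(P_{u+1}-P_u)+\sum_u\sqrt{w_u}x_u(\varepsilon_uB_u-m_u)+\sum_u\sqrt{w_u}x_um_u .$$

We bound the second moment of each sum.

- The first sum is a martingale, and $\mathbb E[\sum_{s\ge u}(P_{s+1}-P_s)^2\mid\mathcal F_u^+]=\operatorname{Var}(R_u\mid\mathcal F_u^+)\le v$. By (5) and Doob's inequality, its second moment is at most $v\,\mathbb E\max_u|e_u|^2\le4v\,\mathbb E\Lambda$.
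- The second sum is a martingale and $B_u^2\le v$. Its second moment is at most $v\,\mathbb E\Lambda$.
- By (4), the third sum has second moment at most $2\mathbb E\,\Xi(m)\le8v\,\mathbb E\Lambda$.

Finally, $(2+1+\sqrt8)^2<34$. ∎

### B.3 A Deterministic Inequality

For real numbers $\alpha_u$, define

$$r_u=\sum_{s\le u}\alpha_sx_s,\qquad \delta_u=4(x_u^\top r_u+\Lambda_u\alpha_u),\qquad \Psi=\sum_u\Lambda_u\alpha_u^2,\qquad \Omega=|r_n|^2+2\Psi .$$

**Lemma B.2.** *For every real sequence $\mu$,*

$$\sum_u(\delta_u^2-2\alpha_u\delta_u+2\delta_u\mu_u)+2|r_n|^2\le112\,\Xi(\mu).$$

*Proof.* Since $2(r_u-r_{u-1})^\top r_u\ge|r_u|^2-|r_{u-1}|^2$, we have

$$2\sum_u\alpha_u\delta_u\ge4\Omega .$$

Put $\nu_s=\sum_{u\le s}\mu_ux_u$. Exchanging the order of summation gives

$$\tfrac14\sum_u\delta_u\mu_u=r_n^\top\nu_n-\sum_s\alpha_sx_s^\top\nu_{s-1}+\sum_u\Lambda_u\alpha_u\mu_u .$$

By (4), $|\nu_n|^2\le2\Xi(\mu)$ and $\sum_s(\lambda_s/\Lambda_s)|\nu_{s-1}|^2\le4\Xi(\mu)$. Also $\sum_u\Lambda_u\mu_u^2\le\Xi(\mu)$. By Cauchy–Schwarz, the right side is at most $(\sqrt2|r_n|+3\sqrt\Psi)\,\Xi(\mu)^{1/2}$ in absolute value. This is at most $\{7\Omega\,\Xi(\mu)\}^{1/2}$. Therefore

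$$\Big(\sum_u\delta_u\mu_u\Big)^2\le112\,\Omega\,\Xi(\mu). \tag{6}$$

Apply (6) with $\mu=\delta$ and use $\Xi(\delta)\le\eta\sum_u\delta_u^2$. This gives $\sum_u\delta_u^2\le\Omega$. For general $\mu$, (6) gives $2\sum_u\delta_u\mu_u\le\Omega+112\,\Xi(\mu)$. Together with $2|r_n|^2\le2\Omega$, these bounds sum to the claim. ∎

### B.4 The Cost of One Block

Let $\Phi=b^\top V^{-1}b$, and let $\Phi'$ be its value after the block. Put $\tilde b=V^{-1/2}b$, $\tilde J=\sum_ux_ux_u^\top$ and $\alpha_u=x_u^\top\tilde b$. Then $r_n=\tilde J\tilde b$, and (1) reads $a_u=\sqrt{w_u}(\alpha_u-\delta_u)$.

We have $a_u^2\le\Phi$ and $\Phi'\le2\Phi+2|g|^2$. By induction over blocks and Lemma B.1, $\Phi$ is integrable and $a_u$ is square integrable.

Substitute $\tilde b+g=(I+\tilde J)\tilde b+(g-r_n)$ into $\Phi'=(\tilde b+g)^\top(I+\tilde J)^{-1}(\tilde b+g)$. This yields

$$\Phi'-\Phi=\sum_u(2\alpha_u\sqrt{w_u}\,y_u-\alpha_u^2)+(g-r_n)^\top(I+\tilde J)^{-1}(g-r_n).$$

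Since $a_u^2\le(\alpha_u-\delta_u)^2$,

$$\sum_u(a_u^2-2a_uy_u)+\Phi'-\Phi\le\sum_u(\delta_u^2-2\alpha_u\delta_u+2\delta_u\sqrt{w_u}\,y_u)+2|r_n|^2+2|g|^2 .$$

The factor $\delta_u\sqrt{w_u}$ is $\mathcal F_u$-measurable, so in expectation we may replace $y_u$ by $m_u$ in the sum on the right. Apply Lemma B.2 with $\mu_u=\sqrt{w_u}m_u$, and then Lemma B.1:

$$\mathbb E\Big[\sum_u(a_u^2-2a_uy_u)+\Phi'-\Phi\Big]\le(448+68)\,v\,\mathbb E\Lambda. \tag{7}$$

Now fix $\gamma$ and put $a_u^\circ=z_u^\top\gamma$. If $w_u<1$, then $\Lambda_u=\eta$. Hence $1-w_u\le\Lambda_u/\eta$, and Lemma B.1 gives

$$\mathbb E\sum_u(1-w_u)(2a_u^\circ y_u-a_u^{\circ2})\le\mathbb E\sum_u(1-w_u)m_u^2\le112\,v\,\mathbb E\Lambda. \tag{8}$$

### B.5 Summing over Blocks

Let $(V_\ast,b_\ast)$ be the final state of a stream and $\Phi_\ast$ its final potential. The initial potential is zero. Summing over the stream,

$$dL|\gamma|^2+\sum w(a^{\circ2}-2a^\circ y)=\gamma^\top V_\ast\gamma-2\gamma^\top b_\ast\ge-\Phi_\ast .$$

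Combining this with (7) and (8) gives, within the stream,

$$\mathbb E\sum\big\{(a^2-2am)-(a^{\circ2}-2a^\circ m)\big\}\le dL|\gamma|^2+628\,v\,\mathbb E\sum_{\text{blocks}}\Lambda. \tag{9}$$

Each block increases $\log\det V$ by $\log\det(I+\tilde J)\ge\log(1+\Lambda)\ge\Lambda/(1+\eta)$. The arithmetic–geometric mean inequality and Jensen's inequality then give

$$\mathbb E\sum_{\text{blocks}}\Lambda\le(1+\eta)\,\mathbb E\log\det\frac{V_\ast}{dL}\le(1+\eta)\,d\log\Big(1+\frac{\kappa NT}{dL}\Big).$$

Since $2\cdot628(1+\eta)<1300$, the left side of (9), summed over both streams, is at most $\Pi(\gamma)$.

Write $s=\operatorname{sd}(\widehat U)$, $s_\circ^2=N\mathcal V(\gamma)$, $\epsilon^2=N\Gamma_L$ and $e^2=\mathbb E\sum(a-a^\circ)^2$. By (3) and Cauchy–Schwarz,

$$s^2-s_\circ^2\le\Pi(\gamma)+2\epsilon e. \tag{10}$$

The number $e$ is the standard deviation of the difference of the two adjusted totals, so $e\le s+s_\circ$. Then (10) gives $(s-\epsilon)^2\le(s_\circ+\epsilon)^2+\Pi(\gamma)$. Hence $s\le\{s_\circ^2+\Pi(\gamma)\}^{1/2}+2\epsilon$. Unbiasedness follows from B.1, so part 1 holds.

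If $a^\circ=\bar m$, then (3) gives $s^2-s_\circ^2=e^2$. Now (10) implies $e\le\Pi(\gamma)^{1/2}+2\epsilon$, which is part 2. ∎

### B.6 Proof of Corollary 4.3

Lemma B.1 gives $\sum_u\mathbb Em_u^2\le v\lceil T/L\rceil\le2vT/L$. Orthogonal projection gives $\sum_u\mathbb E\bar m_u^2\le\operatorname{Var}(U)$. For later use, we record that

$$\Gamma_L^{1/2}\le\operatorname{sd}(U)+(2vT/L)^{1/2},\qquad \Pi(0)\le1300\,\kappa vNT/L. \tag{11}$$

The minimizer satisfies $\gamma^{\star\top}G\gamma^\star=\sum_u\mathbb E[\bar m_uz_u^\top\gamma^\star]$. By Cauchy–Schwarz,

$$\gamma^{\star\top}G\gamma^\star\le\sum_u\mathbb E\bar m_u^2\le\big\{(2vT/L)^{1/2}+\Gamma_L^{1/2}\big\}^2 .$$

Under the hypotheses, this gives $|\gamma^\star|=O(1)$. With $x=dL/(NT)\to0$, we get $\Pi(\gamma^\star)/(NT)=O\{x+x\log(1+1/x)\}\to0$. Also $N\Gamma_L=o(NT)$. Apply Theorem 4.2 with $\gamma=\gamma^\star$. ∎

## Appendix C. Proof of Theorem 4.4

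The upper bound follows from Theorem 4.2 with $\check\beta=\widehat U/(NT)$. We prove the lower bound. Notation introduced in this appendix is local to it.

### C.1 A Design in the Plane

Fix $\lambda>0$ and signs $s_1,s_2,\dots$. Starting from $V_0=\lambda I_2$ and $S_0=0$, choose by a fixed rule a unit vector $h_i\in\mathbb R^2$ orthogonal to $V_{i-1}^{-1}S_{i-1}$. Set $V_i=V_{i-1}+h_ih_i^\top$ and $S_i=S_{i-1}+s_ih_i$. The vector $h_i$ depends only on earlier signs.

Orthogonality gives $V_i^{-1}S_{i-1}=V_{i-1}^{-1}S_{i-1}$. So step $i$ increases $S^\top V^{-1}S$ by $h_i^\top V_i^{-1}h_i\ge1/(\lambda+i)$. After $n_0$ steps,

$$S_{n_0}^\top V_{n_0}^{-1}S_{n_0}\ge\log\{1+n_0/(1+\lambda)\}. \tag{12}$$

### C.2 A Family of Trials

Put

$$n=\lfloor T/L\rfloor,\quad d_0=\lfloor d/2\rfloor,\quad g=\min(N,d_0),\quad k=\lfloor d_0/g\rfloor,\quad n_0=\lfloor n/k\rfloor .$$

Since $2\le d\le NT/L$, we have $1\le k\le n$ and $gk\ge d/6$. We also have $n_0\ge\max(1,y/4)$, where $y=NT/\{L\max(N,d)\}$. Set $\iota=10^{-4}$, $r^2=\iota/\sqrt{n_0}$ and $\lambda=4/r^2$.

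Take $gk$ disjoint coordinate planes in $\mathbb R^d$, arranged in $g$ groups of $k$. Each participant draws a baseline label uniformly from $\{1,\dots,N\}$. Index the $Nn$ complete blocks by $i$, and let $s_i$ be the value of $\varepsilon$ at the first time of block $i$.

A participant whose label is at most $g$ uses the group with that number. For each plane of the group, the participant spends $n_0$ consecutive blocks running the design of C.1 in that plane, driven by the signs of those blocks. This defines $h_i\in\mathbb R^d$. In all other blocks $h_i=0$. The feature equals $\sqrt{dL}\,h_i$ at the first time of block $i$, and zero at all other times. Thus $\kappa\le1$.

The parameters are $\theta\in[-1/2,1/2]$ and $\tau\in[-r,r]^d$. Write $w=1-\theta^2$ and $x_i=h_i^\top\tau$, so that $x_i^2\le2r^2$. After $s_i$ is drawn, draw a sign $B_i$ with conditional mean

$$\mu_i=\theta+ws_ix_i .$$

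Throughout block $i$, set $Y_{t+1}=\rho\varepsilon_tB_i/2$, where $\rho=\sqrt v/(2L)$. Set $Y_{t+1}=0$ in an incomplete final block.

Then $\varphi_t=\rho B_i$ on block $i$, so $R_u^2\le v$. Given the history at the start of its block, $B_i$ has mean $\theta$. So feedback has range at most $L$, the law belongs to $\mathcal P$, and $\mathbb EU=nL\rho\theta$.

The vector $\gamma=L\rho w\tau/\sqrt{dL}$ satisfies $|\gamma|^2\le2v/L$, and

$$N\mathcal V(\gamma)=\frac v4\sum_i\mathbb E(1-\mu_i^2).$$

Therefore, for any prior on $(\theta,\tau)$,

$$\mathcal R\ge\frac v4\inf_{\hat\theta}\mathcal E,\qquad \mathcal E=(Nn)^2\,\mathbb E(\hat\theta-\theta)^2-\sum_i\mathbb E(1-\mu_i^2), \tag{13}$$

where expectations now include the prior.

### C.3 A Bayes Bound

The density $a^{-1}\cos^2\{\pi x/(2a)\}$ on $[-a,a]$ has Fisher information $\pi^2/a^2$. Give $\theta$ and the coordinates of $\tau$ independent priors of this form, with $a=1/2$ and $a=r$ respectively.

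Let $\mathcal X$ collect all labels and treatments. It is independent of the parameters and determines the $h_i$. Given $\mathcal X$ and the parameters, the $B_i$ are independent. Let $F$ be the joint density of $(\theta,\tau,B)$ given $\mathcal X$. For a vector $c=c(\mathcal X)\in\mathbb R^d$, define

$$D=\{\partial_\theta(wF)-c^\top\nabla_\tau F\}/F .$$

The prior vanishes on the boundary, so integration by parts gives $\mathbb E[(\hat\theta-\theta)D]=\mathbb Ew$. Expanding $\mathbb E\{Nn(\hat\theta-\theta)-D\}^2\ge0$ yields

$$(Nn)^2\,\mathbb E(\hat\theta-\theta)^2\ge2Nn\,\mathbb Ew-\mathbb ED^2. \tag{14}$$

Put $e_i=1-2\theta s_ix_i$, $\delta_i=wx_i^2$ and $\zeta_i=s_ih_i^\top c$. Then

$$w\,\partial_\theta\mu_i-c^\top\nabla_\tau\mu_i=w(e_i-\zeta_i),\qquad 1-\mu_i^2=w(e_i-\delta_i),\qquad e_i-\delta_i\ge\tfrac12 .$$

The variable $D$ is the sum of a $\theta$-prior term, a $\tau$-prior term, and the likelihood terms $w(e_i-\zeta_i)(B_i-\mu_i)/(1-\mu_i^2)$. These are mutually orthogonal. The $\theta$-prior term has second moment at most $(1+2\pi)^2<54$. Hence

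$$\mathbb ED^2\le54+\frac{\pi^2}{r^2}\mathbb E|c|^2+\sum_i\mathbb E\,w\frac{(e_i-\zeta_i)^2}{e_i-\delta_i}.$$

Next,

$$\frac{(e_i-\zeta_i)^2}{e_i-\delta_i}=e_i+\delta_i-2\zeta_i+\frac{(\delta_i-\zeta_i)^2}{e_i-\delta_i}\le e_i+\delta_i-2\zeta_i+4\delta_i^2+4\zeta_i^2 .$$

Since $\tau$ has mean zero, $\mathbb E[we_i]=\mathbb Ew$. It follows that $2\mathbb Ew-\mathbb E[w(e_i+\delta_i)]=\mathbb E(1-\mu_i^2)$, so the first-order terms in (13) and (14) cancel exactly. Also $\pi^2/r^2\le4w\lambda$, because $w\ge3/4$. With $S=\sum_is_ih_i$ and $V=\lambda I+\sum_ih_ih_i^\top$, we obtain

$$\mathcal E\ge\mathbb E\big[w(2S^\top c-4c^\top Vc)\big]-4\,\mathbb E\sum_i\delta_i^2-54 .$$

The matrix $V$ is block diagonal over the planes. Take $c=V^{-1}S/4$ on each plane used by exactly one participant, and $c=0$ elsewhere. A given plane is used by exactly one participant with probability $(1-1/N)^{N-1}\ge1/e$. By (12) and $1+\lambda\le5/r^2$, the first term is at least

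$$\frac{3gk}{16e}\log\Big(1+\frac{n_0r^2}5\Big)\ge\frac{gk}{15}\log\Big(1+\frac{\iota\sqrt{n_0}}5\Big)\ge\frac{gk\,\iota}{150}\log(1+n_0).$$

The last step uses concavity of the logarithm and $(1+\sqrt{n_0})^2\ge1+n_0$.

The expected number of blocks with $h_i\ne0$ is $gkn_0$, and $\delta_i^2\le4r^4$. So the second term is at most

$$16gk\iota^2\le\frac{gk\,\iota}{300}\log(1+n_0).$$

Therefore $\mathcal E\ge(gk\iota/300)\log(1+n_0)-54$. Since $gk\ge d/6$ and $(1+n_0)^3\ge2+4n_0\ge2+y$, the lower bound follows from (13).

### C.4 The Threshold

If $dL=o(NT)$, both bounds are $o(NTv/L)$. Otherwise, along a subsequence, $d'=\min(d,\lfloor NT/L\rfloor)$ is at least a fixed multiple of $NT/L$. Padding features with zeros embeds the class for $d'$ in the class for $d$ and leaves the benchmark unchanged. The lower bound for $d'$ then keeps $\mathcal R/(NTv/L)$ bounded away from zero. ∎

## Appendix D. Proof of Theorem 4.5

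The second-stage features are $\mathcal F_{u,j}$-measurable, and $\Gamma_T=0$. Apply Theorem 4.2 in the form stated at the start of Appendix B, with $\gamma=0$ and with each coordinate vector. This proves unbiasedness, and the stated inequality with remainder

$$2KT+1300K\sigma^2T\log(1+\kappa'N/K),\qquad \kappa'=\frac1{KNT}\sum_{L\in\mathcal L}\mathbb E\sum_{j,u}(a^L_{u,j})^2 .$$

It remains to bound $\kappa'$. The assumption with $L=T$ gives $\operatorname{Var}(U)\le\sigma^2T$. By (11), $\Gamma_L\le9\sigma^2T$ and $\Pi(0)\le1300\kappa\sigma^2NT$ for each $L\in\mathcal L$. Theorem 4.2 with $\gamma=0$ now gives

$$\Big\{\mathbb E\sum_{j,u}(a^L_{u,j})^2\Big\}^{1/2}=\operatorname{sd}\Big(\sum_jU_j-\widehat U^L\Big)\le(8+\sqrt{1300\kappa})\,\sigma\sqrt{NT}.$$

Hence $\kappa'\le C(1+\kappa)\sigma^2$. ∎

## Appendix E. Proof of Proposition 4.6

By linearity, $\widehat U(\beta)=\widehat U(\beta^\star)-\widehat Q(\beta-\beta^\star)$. Here $\widehat Q=\sum_j\widehat Q_j$ is the result of applying the method to the entries of $D_t$.

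**Part 1.** These entries are bounded, so they satisfy Assumption 4.1 with $v=O(L^2)$. Apply Theorem 4.2 with $\gamma=0$, together with (11). We get $\mathbb E\widehat Q=NQ$, and each entry of $\widehat Q$ has variance $O(Ns^2+NTL)$, where $s^2$ is the variance of the corresponding entry of $\sum_tD_t$. This is $o(N^2T^2)$. Thus $\widehat Q=NQ+o_p(NT)$, and the claim follows.

**Part 2.** There is one stream, with one block per participant. Let $(V_j,b_j)$ be the state after participant $j$.

Bounded features give $\log\det V_j=O(\log j)$. A participant with some $w_u<1$ multiplies the determinant by at least $1+\eta$, so there are $O(\log j)$ such participants among the first $j$. By the strong law, $V_j/j\to G$ almost surely. It follows that $\Lambda\to0$, that all weights eventually equal one, and that $b_j/j\to\mathbb E[MU]$. The coefficient of $z_u$ in (1) therefore converges almost surely to $\gamma^\star=G^{-1}\mathbb E[MU]$.

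Since $z_u\varepsilon_u$ is bounded, the martingale differences $\widehat U_j-(U_j-\gamma^{\star\top}M_j)$ tend to zero almost surely, as do their conditional variances. Their sum is $o_p(\sqrt N)$ by Lenglart's inequality, and their sum of squares is $o_p(N)$.

Apply this to the entries of $\psi_t(\beta^\star)$ and of $D_t$. We obtain

$$N^{-1/2}\widehat U(\beta^\star)\to\mathcal N(0,\Sigma^\star),\qquad N^{-1}\sum_j\widehat U_j(\beta^\star)\widehat U_j(\beta^\star)^\top\to_p\Sigma^\star,$$

together with $\widehat Q/N\to_pQ$ and $N^{-1}\sum_j|\widehat Q_j|^2=O_p(1)$. Both claims follow from Slutsky's lemma. ∎
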